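# Learning the Full Symmetry Group of Data in Polynomial Time Using Kernel Moment Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a distribution on $\mathbb R^d$ has distinct covariance eigenvalues, each of its orthogonal symmetries is one of the $2^d$ sign changes of the principal axes. Hagemeyer bounded the error in the estimated coordinates of the mean along these axes. His bound identifies the axes that some symmetry negates, provided no coordinate vanishes by accident. We remove the factor $d+1$ from the bound and extend it to a score that vanishes exactly on the negated axes, with no proviso. The same estimate recovers the entire symmetry group, and we compute it in polynomial time regardless of the order or index of the group. The resulting $n^{-1/2}$ error bound has no explicit dependence on the dimension, and its dependence on the eigenvalue gap is optimal. We also show that the assumption on the eigenvalues marks a computational boundary: if they may have multiplicity two, detecting a symmetry from samples is as hard as Learning With Errors.

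## 1 Introduction

A symmetry of a dataset can be used for data augmentation only after someone has found it. Hagemeyer [Hag22] proposed finding orthogonal symmetries from the mean $\mu$ and the covariance $\Sigma$. Suppose that the eigenvalues of $\Sigma$ are at least $2\delta$ apart. A symmetry then fixes or negates each eigenvector $v_k$, and $\mu_k=\langle\mu,v_k\rangle$ must vanish if $v_k$ is negated. The main theorem of [Hag22] states that if $|\langle\hat\mu-\mu,v_k\rangle|<\varepsilon_{1k}$ and $\|\hat\Sigma-\Sigma\|<\varepsilon_2<\delta$, then

$$|\langle\hat\mu,\hat v_k\rangle-\mu_k|<\varepsilon_{1k}+\sqrt2\,(d+1)\,\|\hat\mu\|\sqrt{1-\sqrt{1-\varepsilon_2^2/\delta^2}}.\tag{1}$$

As a guarantee for learning symmetries, (1) has three limitations. It grows with the dimension. It controls a quantity that can vanish when there is no symmetry. Finally, it does not say which axes must be negated together. For that task [Hag22] gives a population-level recursion, which keeps only a fraction $1/|G|$ of the distribution when the symmetry group is $G$.

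The closest subsequent and related work falls into four groups.

1. *Estimating one eigenvector.* For a single $k$, the Davis–Kahan theorem [DK70] already removes the factor $d+1$. Finer estimates are known under further assumptions [KLN17, JW18]. They do not address the other two limitations.
2. *Testing the candidates one at a time.* Cholaquidis, Cuesta-Albertos, Fraiman and Hernández-Banadik [CCFH26] give a consistent bootstrap test for each sign change of the principal axes. Accidental zeros do not mislead it. Their theory is asymptotic in fixed dimension, and finding all symmetries takes $2^d-1$ tests.
3. *Finding a subgroup of small index.* In supervised regression, Soleymani, Tahmasebi, Jaillet and Jegelka [STJJ26] recover a subgroup of a known finite group in time polynomial in its index. In our setting a single reflection generates a subgroup of index $2^{d-1}$.
4. *Finding symmetries of quantum states.* Fourier sampling finds hidden abelian subgroups on a quantum computer [Sim97, BGW25, HEC25]. Heuristics for approximate symmetries appear in [SKZDS26].

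We address all three limitations together. We define scores $\theta_k\ge|\mu_k|$ which equal $|\mu_k|$ when only the mean is used. When a Gaussian kernel is added, $\theta_k$ vanishes if and only if some symmetry negates $v_k$. Our main result, Theorem 1, gives

$$\max_k|\hat\theta_k-\theta_k|\le\varepsilon_1+3.2\,\mathbb E\|X\|\,\frac{\varepsilon_2}{\delta},$$

where $\varepsilon_1$ is the error in the kernel mean. The same quantity controls recovery of the whole group, and a classical randomized algorithm computes the scores and the group in polynomial time. To our knowledge, this is the first polynomial-time guarantee for recovering the group from samples under distinct eigenvalues without a genericity assumption. Proposition 1 shows, under a standard cryptographic assumption, that "distinct" cannot be weakened to "of multiplicity at most two".

## 2 Basic Definitions

Throughout, $X$ has distribution $P$ on $\mathbb R^d$, with mean $\mu$ and finite covariance $\Sigma$. We write $AP$ for the distribution of $AX$. The norm $\|\cdot\|$ is the Hilbert norm on vectors and the operator norm on matrices.

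**Definition 1.** The **symmetry group** of $P$ is $G=\{A\in O(d):AP=P\}$.

Fix a bandwidth $h\ge0$. For $h>0$, let $\varphi$ be the canonical feature map of the kernel $e^{-\|x-y\|^2/2h^2}$, and put $\Phi(x)=(x,h\varphi(x))$. Thus

$$\langle\Phi(x),\Phi(y)\rangle=\langle x,y\rangle+h^2e^{-\|x-y\|^2/2h^2}.$$

For $h=0$, put $\Phi(x)=x$.

**Definition 2.** The **kernel mean** of $P$ is $\Phi(P)=\mathbb E\,\Phi(X)$. The **maximum mean discrepancy** is $\operatorname{MMD}(P,Q)=\|\Phi(P)-\Phi(Q)\|$.

We use three standard facts. First, $1-e^{-a}\le a$ gives

$$\|\Phi(x)-\Phi(y)\|\le\sqrt2\,\|x-y\|.\tag{2}$$

Second, the kernel is orthogonally invariant, so $O(d)$ acts on the feature space by linear isometries $U_A$ with $\Phi(AP)=U_A\Phi(P)$. Third, when $h>0$, $\operatorname{MMD}(P,Q)=0$ only if $P=Q$ [GBRSS12].

## 3 Intractability with Double Eigenvalues

We begin by asking how far the assumption of distinct eigenvalues could be relaxed. The lower bound in [Hag22] is a reduction from graph automorphism. That problem is easy for graphs of bounded eigenvalue multiplicity [BGM82], so one might expect bounded multiplicity to suffice here too. We show that it does not when $P$ is known only through samples. The rest of the paper does not depend on this result.

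**Definition 3.** In the problem $\mathrm{SYM}(m)$ we receive samples from a distribution $P$ on the unit ball of $\mathbb R^d$. Its covariance eigenvalues have multiplicity at most $m$, and unequal eigenvalues differ by at least $d^{-2}$. With $h=1$, we must distinguish the following cases with probability at least $2/3$.

- **Yes:** $AP=P$ for some orthogonal involution $A\ne I$.
- **No:** $\operatorname{MMD}(P,AP)\ge d^{-6}$ for every orthogonal $A$ with $\|A-I\|\ge1$.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, let $|x|$ be its distance to $0$ and let $\mathbf e(x)=e^{2\pi ix}$.

**Assumption 1** (Learning With Errors [Reg09]). Fix any integer $c\ge1$, and let $q$ be the least power of two with $q\ge\ell^{c+1}$. Given a uniform secret $z\in\mathbb Z_q^\ell$, an LWE sample is $(a,\langle a,z\rangle/q+\xi)\in\mathbb Z_q^\ell\times\mathbb T$, where $a$ is uniform and $\xi\sim\mathcal N(0,\ell^{-2c})$. No randomized polynomial-time algorithm distinguishes LWE samples from uniform ones with advantage $1/4$ for all large $\ell$.

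A violation would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within a polynomial factor [PRS17].

**Proposition 1.** *Under Assumption 1, $\mathrm{SYM}(2)$ has no randomized polynomial-time algorithm. This holds even when $\mu=0$ and $\Sigma$ is diagonal and known.*

A link between torus actions and lattice problems appears in [BDMWW24], which proves hardness of approximating the distance between two given orbits. Here the symmetry is exact, and sampling error hides the LWE noise. The bit decomposition in Step 1 is a known device; see [BLMR13].

*Proof.* Suppose an algorithm solves $\mathrm{SYM}(2)$ using at most $d^K$ time and samples, for an integer $K$. Take $c=4K+1$ and $L=\ell\log_2q$. Draw $L^2$ pairs $(a_i,b_i)$, which are either LWE samples or uniform. We take $\ell$ large throughout.

*Step 1: binary coefficients.* Let $y_i\in\{0,1\}^L$ list the binary digits of the entries of $a_i$. The $y_i$ are independent and uniform. In the LWE case $b_i=\langle y_i,\omega\rangle+\xi_i$, where $\omega\in\mathbb T^L$ lists the numbers $2^jz_k/q$.

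Put $\nu=1/(100L)$. With probability $1-o(1)$ the following hold.

- (E1) Every $y_i$ has at least four ones, and any two positions lie in the support of a common $y_i$.
- (E2) If $\tau\in\mathbb T^L$ has $|\langle y_i,\tau\rangle|\le\nu$ for all $i$, then $|\tau_k|\le5\nu$ for all $k$.
- (E3) In the uniform case, no $\tau\in\mathbb T^L$ has $|\langle y_i,\tau\rangle-2b_i|\le\nu$ for all $i$.

Property (E1) follows from a union bound. For the other two, round a violating $\tau$ to a point $\tau'$ of the grid with spacing $\nu/L$. Then $\tau'$ satisfies the same $L^2$ inequalities with $2\nu$ in place of $\nu$.

For (E2), some $|\tau'_k|$ exceeds $4\nu$. Two vectors $y$ that differ only in bit $k$ then cannot both have $|\langle y,\tau'\rangle|\le2\nu$. For (E3), $2b_i$ is uniform and independent of $y_i$. In both cases a fixed $\tau'$ satisfies each inequality with probability at most $1/2$. Each failure probability is therefore at most $(100L^2)^L2^{-L^2}=o(1)$.

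The reduction checks (E1) and rejects if it fails.

*Step 2: equations with three terms.* Let $y_i$ have ones in positions $k_1<\dots<k_p$. Introduce new unknowns $\phi_{i,2},\dots,\phi_{i,p-2}$, write $\phi_{i,1}$ for $\phi_{k_1}$, and replace $\langle y_i,\phi\rangle=b_i$ by the chain

$$\phi_{i,l-1}+\phi_{k_l}-\phi_{i,l}=0\quad(2\le l\le p-2),\qquad \phi_{i,p-2}+\phi_{k_{p-1}}+\phi_{k_p}=b_i.$$

The equations of a chain sum to the original equation. Write the whole system as $\langle g_j,\phi\rangle=\beta_j$ for $1\le j\le J$, in $N$ unknowns, and put $d=2N$. Then $2L^2\le d\le4L^3\le\ell^4$ and $J=N-L+L^2\le d$.

Each $g_j$ has exactly three nonzero entries, all $\pm1$. The supports of the $g_j$ are distinct. By (E1) they form a connected hypergraph on the $N$ unknowns.

*Step 3: the distribution.* Draw $\phi\in\mathbb T^N$ from the density

$$f_b(\phi)=1+\frac1J\sum_{j=1}^J\cos2\pi(\langle g_j,\phi\rangle-\beta_j).$$

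Let $P_b$ be the distribution of $(r_k\mathbf e(\phi_k))_{k\le N}\in\mathbb C^N=\mathbb R^d$, where $r_k^2=(N+k)/(2N^2)$. Since $0\le f_b\le2$, rejection sampling generates it efficiently to any polynomial number of digits.

The distribution lies on a sphere of radius $r\le1$. Any two of the angles are independent and uniform. Hence $\mu=0$, and $\Sigma$ equals $(r_k^2/2)I_2$ on the $k$th plane. These eigenvalues are spaced $d^{-2}$ apart. We run the algorithm on samples from $P_b$ and return its answer.

*Step 4: the LWE case.* Let $b_i^*=\langle y_i,\omega\rangle$. Extend $\omega$ by partial sums to an exact solution of the system with right-hand sides $b^*$. The map $\phi\mapsto2\omega-\phi$ negates the argument of every cosine in $f_{b^*}$. It acts as a reflection in each plane, so $P_{b^*}$ is a Yes instance.

The total variation distance between $P_b$ and $P_{b^*}$ is at most $(\pi/J)\sum_i|\xi_i|$. Since $J\ge L^2$, this has expectation at most $\pi\ell^{-c}$. The algorithm sees at most $\ell^{c-1}$ samples, so it answers Yes with probability at least $2/3-o(1)$.

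*Step 5: the uniform case.* Assume (E1)–(E3), and write $P=P_b$. Let $A$ be orthogonal with $\operatorname{MMD}(P,AP)<d^{-6}$. We show that $\|A-I\|<1$.

On our sphere the Gaussian kernel equals $e^{-r^2}\sum_p\langle x,y\rangle^p/p!$. The moment tensors $M_p(P)=\mathbb EX^{\otimes p}$ therefore satisfy

$$\|M_p(AP)-M_p(P)\|_F\le\sqrt{6e}\,d^{-6}\le5d^{-6}\qquad(p=2,3).$$

For $p=2$ this says $\|A\Sigma-\Sigma A\|_F\le5d^{-6}$. So the part of $A$ outside its $2\times2$ diagonal blocks has norm at most $5d^{-4}$, and the singular values of those blocks are within $5d^{-4}$ of $1$. Their polar factors form a block diagonal orthogonal matrix $B$ with $\|A-B\|\le10d^{-4}$. Consequently

$$\|M_3(BP)-M_3(P)\|_F\le5d^{-6}+3\|A-B\|\le35d^{-4}.$$

The matrix $B$ acts by $\phi_k\mapsto\tau_k+\chi_k\phi_k$, with $\tau_k\in\mathbb T$ and $\chi_k=\pm1$. Put $\hat f(g)=\mathbb E\,\mathbf e(\langle g,\phi\rangle)$. Then $\hat f(\pm g_j)=\mathbf e(\pm\beta_j)/2J$, and $\hat f$ vanishes at every other nonzero $g$.

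The function $\mathbf e(\langle g_j,\phi\rangle)$ is a product of three complex-valued linear forms in $x$, each of norm $\sqrt2/r_k\le\sqrt{2d}$. Let $\chi g_j$ denote the entrywise product. Comparing the expectations of this function under $BP$ and $P$ gives

$$\big|\mathbf e(\langle g_j,\tau\rangle)\,2J\hat f(\chi g_j)-\mathbf e(\beta_j)\big|\le2J(2d)^{3/2}\cdot35d^{-4}\le\zeta:=200d^{-3/2}.$$

Since $\zeta<1$, we have $\hat f(\chi g_j)\ne0$. The supports are distinct, so $\chi g_j=\pm g_j$. By connectedness all the $\chi_k$ equal one sign, which we also call $\chi$. The inequality $|\mathbf e(x)-1|\ge4|x|$ now yields

$$|\langle g_j,\tau\rangle-(1-\chi)\beta_j|\le\zeta/4\quad\text{for all }j.$$

Let $\tau^0$ be the restriction of $\tau$ to the original $L$ unknowns. Summing along a chain, and using $\zeta=O(L^{-3})$, we get

$$|\langle y_i,\tau^0\rangle-(1-\chi)b_i|\le L\zeta/4\le\nu\quad\text{for all }i.$$

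Property (E3) rules out $\chi=-1$. Property (E2) then gives $|\tau^0_k|\le5\nu$. Summing along initial segments of the chains bounds every other coordinate of $\tau$ by $5\nu L+\nu\le0.06$. Hence $\|A-I\|\le2\pi(0.06)+10d^{-4}<1$.

So $P_b$ is a No instance with probability $1-o(1)$. The reduction has advantage at least $1/3-o(1)$, contradicting Assumption 1. ∎

## 4 Symmetry Groups of Distributions

From now on we make the same assumption on the spectrum as in (1).

**Assumption 2.** The eigenvalues $\lambda_1>\dots>\lambda_d$ of $\Sigma$ differ pairwise by at least $2\delta>0$.

Let $V$ have the corresponding unit eigenvectors $v_k$ as its columns. For $s\in\mathbb F_2^d$, put $D_s=\operatorname{diag}((-1)^{s_k})$ and $A_s=VD_sV^T$. Every orthogonal symmetry commutes with $\Sigma$. So, as observed in [Hag22],

$$G=\{A_s:s\in H^*\}\quad\text{for a subspace }H^*\subseteq\mathbb F_2^d.$$

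Following that paper, we call $v_k$ **unfixed** if some element of $G$ negates it.

No statistic of the one-dimensional projections $\langle X,v_k\rangle$ determines the unfixed vectors. For example, let $X=(\xi_1,2\xi_2,3\xi_3,4\xi_4)$, where $\xi\in\{\pm1\}^4$ has mass function

$$\frac1{16}\Big(1+\frac14\sum_{|S|=3}\prod_{k\in S}\xi_k\Big).$$

The mean, the covariance and the four marginals are the same as for independent uniform signs. Yet a symmetry must flip an even number of the coordinates in every triple, so $G$ is trivial.

### 4.1 Weighting the Parity Constraints

For $u\in\mathbb F_2^d$, let $\Pi_u=2^{-d}\sum_s(-1)^{u\cdot s}U_{D_s}$. These are mutually orthogonal projections with sum $I$, and $U_{D_s}=\sum_u(-1)^{u\cdot s}\Pi_u$.

**Definition 4.** The **weights** of a distribution $Q$ with respect to an orthogonal matrix $W$ are
$$w_{Q,W}(u)=\|\Pi_u\Phi(W^TQ)\|^2.$$

The weights do not depend on the signs of the columns of $W$. Expanding $I-U_{D_s}$ gives

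$$\operatorname{MMD}(Q,WD_sW^TQ)^2=4\sum_{u\cdot s=1}w_{Q,W}(u).\tag{3}$$

Each $u$ thus imposes a parity constraint $u\cdot s=0$, and its weight measures the cost of violating that constraint.

### 4.2 Ranking Subgroups

Let $w$ be any nonnegative function on $\mathbb F_2^d$, and write $w(B)=\sum_{u\in B}w(u)$. For a subspace $H$, define

$$F_w(H)=w(\mathbb F_2^d\setminus H^\perp).$$

This is the total weight of the constraints that some element of $H$ violates. Since $(H+K)^\perp=H^\perp\cap K^\perp$ and $(H\cap K)^\perp\supseteq H^\perp\cup K^\perp$, we have

$$F_w(H+K)+F_w(H\cap K)\le F_w(H)+F_w(K).\tag{4}$$

Dimension satisfies (4) with equality. So the minimizers of $F_w(H)-t^2\dim H$ are closed under sums, and there is a largest one.

**Definition 5.** For $t\ge0$, let $H_t(w)$ be the largest subspace minimizing $F_w(H)-t^2\dim H$. The **score** of the $k$th axis is
$$\theta_k(w)=\inf\{t\ge0:\ s_k=1\text{ for some }s\in H_t(w)\}.$$

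Chains of minimizers of this kind are known as the principal partition of a matroid [Fuj09] and the Harder–Narasimhan filtration of a code [Ran16]. We need two elementary properties:

$$F_w(H_t(w))\le t^2\dim H_t(w),\qquad\quad F_w(\{0,s\})\le t^2\ \Longrightarrow\ s\in H_t(w).\tag{5}$$

The first follows by comparison with the zero subspace. If the second failed, (4) would make $H_t(w)+\{0,s\}$ a larger minimizer. In particular, all scores are finite.

The next lemma shows that the chain is stable under errors in the weights, with no loss depending on $d$. Define the pseudometric

$$\Delta(w,w')=\max_{H,K}\Big|\sqrt{w(K^\perp\setminus H^\perp)}-\sqrt{w'(K^\perp\setminus H^\perp)}\Big|,$$

where $H$ and $K$ range over all subspaces.

**Lemma 1.** *If $t'>t+\Delta(w,w')$, then $H_t(w)\subseteq H_{t'}(w')$. Consequently $H_t(w)$ increases with $t$, and $|\theta_k(w)-\theta_k(w')|\le\Delta(w,w')$ for every $k$.*

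*Proof.* Put $H=H_t(w)$, $K=H_{t'}(w')$ and $B=K^\perp\setminus H^\perp$. Let
$$p=\dim H-\dim(H\cap K)=\dim(H+K)-\dim K.$$
Since $B\subseteq(H\cap K)^\perp\setminus H^\perp$ and $H$ is a minimizer,
$$w(B)\le F_w(H)-F_w(H\cap K)\le t^2p.$$
Since $B=K^\perp\setminus(H+K)^\perp$ and $K$ is a minimizer,
$$w'(B)=F_{w'}(H+K)-F_{w'}(K)\ge t'^2p.$$
Hence $(t'-t)\sqrt p\le\Delta(w,w')$. As $p$ is an integer, it must be $0$, so $H\subseteq K$.

Taking $w'=w$ gives monotonicity. Applying the inclusion in both directions gives the bound on the scores. ∎

### 4.3 Identifying the Group

Now let $w=w_{P,V}$, and abbreviate $H_t=H_t(w)$ and $\theta_k=\theta_k(w)$. Define two margins by

$$\gamma=\min_{s\notin H^*}\operatorname{MMD}(P,A_sP),\qquad\sigma^2=\min_{H\supsetneq H^*}\frac{F_w(H)}{\dim H-\dim H^*}.$$

Both are infinite if $H^*=\mathbb F_2^d$.

**Proposition 2.** *Under Assumption 2:*

1. *$\theta_k\ge|\mu_k|$, with equality when $h=0$.*
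2. *$H^*\subseteq H_0$, and $\gamma/(2\sqrt d)\le\sigma\le\gamma/2$.*
3. *If $h>0$, then $\sigma>0$ and $H_t=H^*$ for $0\le t<\sigma$. Thus $\theta_k=0$ if $v_k$ is unfixed, and $\theta_k\ge\sigma$ otherwise.*

*Proof.* (1) The linear part of $\Phi$ contributes $\mu_k^2$ to the weight of the standard basis vector $e_k$, and nothing to the other weights. Suppose some $s\in H_t$ has $s_k=1$. Then $H'=H_t\cap e_k^\perp$ has codimension one in $H_t$, and
$$\mu_k^2\le w(e_k)\le F_w(H_t)-F_w(H')\le t^2.$$
When $h=0$ we have $F_w(\{0,e_k\})=\mu_k^2$, and (5) gives the reverse inequality.

(2) By (3), $F_w(H^*)=0$, so $H^*\subseteq H_0$. Also by (3), every $H\supsetneq H^*$ has $F_w(H)\ge\gamma^2/4$. For the upper bound, take $H=H^*+\{0,s\}$ with $s$ attaining $\gamma$, and use (4).

(3) When $h>0$, MMD separates distributions, so $\gamma>0$. We know that $H_t\supseteq H^*$. For $t<\sigma$, every strictly larger subspace has a strictly larger objective value than $H^*$. ∎

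When $h=0$, the proof shows that $H_t$ is spanned by the $e_k$ with $|\mu_k|\le t$. The rule of [Hag22] that thresholds the coordinates of the mean is therefore the case $h=0$ of Definition 5.

## 5 Symmetry Groups in Samples

Let $\hat P$ be an estimate of $P$ with finite mean, and let $\hat\Sigma$ be a symmetric estimate of $\Sigma$. Let $\hat V$ have as its columns orthonormal eigenvectors $\hat v_k$ of $\hat\Sigma$, in order of decreasing eigenvalue. Our estimators are

$$\hat w=w_{\hat P,\hat V},\qquad\hat H_t=H_t(\hat w),\qquad\hat\theta_k=\theta_k(\hat w),\qquad\hat A_s=\hat VD_s\hat V^T.$$

### 5.1 Computing the Ranking

There are $2^d$ weights and $2^{\Theta(d^2)}$ subspaces, so neither can be listed. In Simon's algorithm [Sim97] and its version for states [BGW25, HEC25], a quantum measurement draws constraints in proportion to their weights. We can draw them classically, because the Gaussian part of an empirical kernel mean is a sum of $n$ product vectors. We sample one bit at a time, as is done for tensor networks [FV12].

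Running times below count arithmetic operations and evaluations of the exponential, once $\hat\Sigma$ has been diagonalized.

**Lemma 2.** *Let $\hat P$ be the empirical distribution of $x_1,\dots,x_n$, with mean $\bar x$. Let $\eta>0$ and $0<\alpha<1$. A randomized algorithm produces weights $\tilde w$ with $\Delta(\tilde w,\hat w)\le\eta$ with probability at least $1-\alpha$. It also outputs every score $\theta_k(\tilde w)$ and a basis of every subspace in the chain $H_t(\tilde w)$. Its running time is polynomial in $n$, $d$, $(\|\bar x\|+h)/\eta$ and $\log(1/\alpha)$.*

*Proof.* *Drawing a constraint.* Put $y_i=\hat V^Tx_i$ and $\bar y=\hat V^T\bar x$. For $b\in\mathbb F_2$, put
$$\psi_b(a,a')=\tfrac12\Big(e^{-(a-a')^2/2h^2}+(-1)^be^{-(a+a')^2/2h^2}\Big).$$
Since $\Pi_u$ is an orthogonal projection,
$$\hat w(u)=\frac1{2^dn^2}\sum_s\sum_{i,j}(-1)^{u\cdot s}\langle\Phi(y_i),\Phi(D_sy_j)\rangle.$$
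In the Gaussian part, the sum over $s$ factors over the coordinates. This gives
$$\hat w(u)=\sum_k\bar y_k^2\,\mathbf 1[u=e_k]+\frac{h^2}{n^2}\sum_{i,j}\prod_{k=1}^d\psi_{u_k}(y_{ik},y_{jk}),$$
where the second term is absent if $h=0$.

To sum the second term over all $u$ with a given prefix, replace $\psi_{u_k}$ by $\psi_0+\psi_1$ in the free positions. So the total weight of any prefix takes $O(n^2d)$ operations to compute. The empty prefix has weight $Z\le\|\bar x\|^2+h^2$. If $Z\le\eta^2$, we may take $\tilde w=0$. Otherwise, choosing bits in turn from their conditional probabilities gives an exact draw from $\hat w/Z$.

*Approximating the weights.* Draw $u_1,\dots,u_T$ independently, where
$$T=\big\lceil Z\eta^{-2}\big(2d^2+\ln(2/\alpha)\big)\big\rceil.$$
Let $\tilde w$ put mass $Z/T$ on each draw. The relative entropy between Bernoulli distributions with parameters $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. For each fixed set $B$, the Chernoff bound therefore gives
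$$\Pr\Big(\big|\sqrt{\tilde w(B)}-\sqrt{\hat w(B)}\big|>\eta\Big)\le2e^{-T\eta^2/Z}.$$
There are at most $2^{2d^2}$ pairs of subspaces. So $\Delta(\tilde w,\hat w)\le\eta$ with probability at least $1-\alpha$.

*Minimizing.* For $S\subseteq\{1,\dots,T\}$, define
$$\Psi(S)=\frac ZT\,(T-|S|)+t^2\operatorname{rank}\{u_i:i\in S\}.$$
This function is submodular, so it can be minimized in strongly polynomial time [Sch00]. Its minimizers are closed under intersection. The smallest one, $S_0$, consists of the indices whose exclusion raises the minimum, so it too can be found in polynomial time.

Put $H(S)=\{u_i:i\in S\}^\perp$ and $S(H)=\{i:u_i\in H^\perp\}$. Directly from the definitions,
$$F_{\tilde w}(H(S))+t^2(d-\dim H(S))\le\Psi(S),\qquad\Psi(S(H))\le F_{\tilde w}(H)+t^2(d-\dim H).$$
So the two minimization problems have the same value, and both maps send minimizers to minimizers. In particular $S_0\subseteq S(H_t(\tilde w))$. Hence $H(S_0)$ is a minimizer containing $H_t(\tilde w)$, and the two are equal. Gaussian elimination gives a basis.

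Finally, subspaces of different dimensions can tie only when $t^2=Za/(Tb)$ for integers $0\le a\le T$ and $1\le b\le d$. Between consecutive such values, and beyond the last one, the largest minimizer is constant. By continuity it is also a minimizer at the left endpoint, and by monotonicity it is the largest one there. Solving at these $O(Td)$ values gives the whole chain and all the scores. ∎

### 5.2 Error Bounds

We must control all the eigenvectors at once. Define

$$\rho=\min\Big\{2,\ \frac\pi4\ln\frac{\delta}{\delta-\varepsilon_2}\Big\}\quad\text{if }\varepsilon_2<\delta,\qquad\rho=2\quad\text{otherwise}.$$

Then $\rho\le2.2\,\varepsilon_2/\delta$. This is clear when $\varepsilon_2/\delta\ge10/11$. Below that value it follows from convexity and $\frac\pi4\ln11<2$.

The next lemma combines two classical techniques: the Fourier method of Bhatia, Davis and McIntosh [BDM83], and integration along the perturbation, as used for spectral subspaces in [MS15]. It relies on a theorem of Sz.-Nagy (see [Bha97, §VII.2]): the infimum of $\|f\|_{L^1}$ over functions satisfying $\int f(y)e^{ixy}dy=1/x$ for all $|x|\ge1$ is $\pi/2$.

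**Lemma 3.** *If Assumption 2 holds and $\|\hat\Sigma-\Sigma\|\le\varepsilon_2$, the signs of the $\hat v_k$ can be chosen so that $\|\hat V-V\|\le\rho$.*

*Proof.* The bound $2$ is trivial, so assume $\varepsilon_2<\delta$. Put $E=\hat\Sigma-\Sigma$. For $0\le\tau\le1$, Weyl's inequality shows that the eigenvalues of $\Sigma+\tau E$ are at least $\Gamma=2(\delta-\tau\varepsilon_2)$ apart. There is therefore a smooth diagonalization $\Sigma+\tau E=V_\tau\Lambda_\tau V_\tau^T$ with $V_0=V$.

Let $K=V_\tau^T\frac{d}{d\tau}V_\tau$ and $\tilde E=V_\tau^TEV_\tau$. Differentiating the diagonalization gives
$$K_{kk}=0,\qquad K_{jk}=\frac{\tilde E_{jk}}{\lambda_k(\tau)-\lambda_j(\tau)}\quad(j\ne k).\tag{6}$$

Take $f$ as in Sz.-Nagy's theorem. Replacing $f$ by its odd part preserves the condition on its transform, does not increase its norm, and makes $\int f=0$. Comparing entries with (6), we get
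$$K=\frac1\Gamma\int f(y)\,e^{-iy\Lambda_\tau/\Gamma}\,\tilde E\,e^{iy\Lambda_\tau/\Gamma}\,dy.$$
The exponentials are unitary, so $\|K\|\le\pi\varepsilon_2/(2\Gamma)$. Integrating over $\tau$ gives $\|V_1-V_0\|\le\frac\pi4\ln\frac\delta{\delta-\varepsilon_2}$. ∎

The three lemmas give our main result.

**Theorem 1.** *Let Assumption 2 hold. Suppose that $\operatorname{MMD}(\hat P,P)\le\varepsilon_1$ and $\|\hat\Sigma-\Sigma\|\le\varepsilon_2$, and choose signs as in Lemma 3. Put $R=\mathbb E\|X\|$ and*
$$\varepsilon=\varepsilon_1+\sqrt2\,\rho R\ \le\ \varepsilon_1+3.2\,R\,\varepsilon_2/\delta.$$

**(a) Coordinates of the mean.** *For any estimate $\hat\mu$, we have $\sum_k\langle\hat\mu,\hat v_k-v_k\rangle^2\le\rho^2\|\hat\mu\|^2$. In particular, if $|\langle\hat\mu-\mu,v_k\rangle|\le\varepsilon_{1k}$, then*
$$|\langle\hat\mu,\hat v_k\rangle-\mu_k|\le\varepsilon_{1k}+\rho\|\hat\mu\|.$$

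**(b) Scores.** *For every $k$, we have $|\hat\theta_k-\theta_k|\le\varepsilon$.*

**(c) Approximate recovery.** *Let $t>\varepsilon$. Then $H^*\subseteq\hat H_t$, and every $s\in\hat H_t$ satisfies*
$$\|\hat A_s-A_s\|\le2\rho,\qquad\operatorname{MMD}(P,\hat A_sP)\le2t\sqrt{\dim\hat H_t}+2\varepsilon.$$

**(d) Exact recovery.** *If $h>0$ and $\varepsilon<t<\sigma-\varepsilon$, then $\hat H_t=H^*$.*

**(e) Polynomial time.** *If $\hat P$ is an empirical distribution, then with probability at least $1-\alpha$ the output of the algorithm in Lemma 2 satisfies (b)–(d), with $\varepsilon+\eta$ in place of $\varepsilon$.*

*Proof.* The sum in (a) equals $\|(\hat V-V)^T\hat\mu\|^2$, so (a) follows from Lemma 3. So does the bound $\|\hat A_s-A_s\|\le2\rho$.

For any set $B$, the number $\sqrt{w_{Q,W}(B)}$ is the norm of the image of $\Phi(W^TQ)$ under the orthogonal projection $\sum_{u\in B}\Pi_u$. Together with (2), this gives
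$$\begin{aligned}\Delta(\hat w,w)&\le\|\Phi(\hat V^T\hat P)-\Phi(\hat V^TP)\|+\|\Phi(\hat V^TP)-\Phi(V^TP)\|\\&\le\varepsilon_1+\sqrt2\,\mathbb E\|(\hat V-V)^TX\|\ \le\ \varepsilon.\end{aligned}$$

We prove (b)–(e) together. Let $w'$ be any weights with $\Delta(w',\hat w)\le\eta$, and put $\varepsilon'=\varepsilon+\eta$. Parts (b)–(d) are the case $w'=\hat w$ and $\eta=0$. Part (e) is the case $w'=\tilde w$.

We have $\Delta(w',w)\le\varepsilon'$, so Lemma 1 bounds the error of every score by $\varepsilon'$. For $t>\varepsilon'$, it also gives $H^*\subseteq H_0\subseteq H_t(w')$.

If in addition $h>0$ and $t<\sigma-\varepsilon'$, choose $t'$ with $t+\varepsilon'<t'<\sigma$. Lemma 1 and Proposition 2 then give $H_t(w')\subseteq H_{t'}=H^*$.

Finally, let $s\in H:=H_t(w')$. We apply (3), then the definition of $\Delta$ with $K=\{0\}$, and then (5):
$$\operatorname{MMD}(\hat P,\hat A_s\hat P)\le2\sqrt{F_{\hat w}(H)}\le2\sqrt{F_{w'}(H)}+2\eta\le2t\sqrt{\dim H}+2\eta.$$
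Replacing $\hat P$ by $P$ in both arguments adds at most $2\varepsilon_1$. ∎

The last term of (1) is at least $(d+1)\|\hat\mu\|\varepsilon_2/\delta$, so part (a) improves on (1) for every $d\ge2$. Part (c) needs no margin: the estimated group contains an approximation to every symmetry, and all its elements are approximate symmetries.

**Corollary 1.** *Let Assumption 2 hold. Let $\hat P$ be the empirical distribution of $n$ independent samples, and let $\hat\Sigma$ be its covariance. Then $\hat\theta_k\to\theta_k$ almost surely. If $m_4=\mathbb E\|X-\mu\|^4$ is finite, then*
$$\mathbb E\max_k|\hat\theta_k-\theta_k|\le\frac C{\sqrt n},\qquad C=\sqrt{2\operatorname{tr}\Sigma}+\frac{7R\sqrt{m_4}}\delta.$$
*If moreover $h>0$ and $0<t<\sigma$, then*
$$\Pr(\hat H_t\ne H^*)\le\frac C{\sqrt n\,\min(t,\sigma-t)}.$$
*In particular, if $t_n\to0$ and $\sqrt n\,t_n\to\infty$, then $\hat H_{t_n}$ is consistent for the whole group, for every such $P$.*

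*Proof.* Take $\varepsilon_1$ and $\varepsilon_2$ to be the realized errors. Both tend to $0$ almost surely, by the strong law of large numbers in a separable Hilbert space. If $X'$ is an independent copy of $X$, then (2) gives
$$\mathbb E\varepsilon_1^2=\frac1{2n}\mathbb E\|\Phi(X)-\Phi(X')\|^2\le\frac{2\operatorname{tr}\Sigma}n.$$

With $Y_i=X_i-\mu$, we have $\hat\Sigma-\Sigma=\frac1n\sum_i(Y_iY_i^T-\Sigma)-\bar Y\bar Y^T$. Bounding the first term in Frobenius norm gives
$$\mathbb E\varepsilon_2\le\sqrt{m_4/n}+\operatorname{tr}\Sigma/n\le2\sqrt{m_4/n}.$$
Thus $\mathbb E\varepsilon\le C/\sqrt n$. Now apply Theorem 1 and Markov's inequality. ∎

**Corollary 2.** *For every $m$, $\mathrm{SYM}(m)$ can be solved with polynomially many samples. $\mathrm{SYM}(1)$ can be solved in randomized polynomial time. Under Assumption 1, $\mathrm{SYM}(2)$ cannot.*

*Proof.* Simultaneously for all orthogonal $A$, the quantities $\operatorname{MMD}(\hat P,A\hat P)$ and $\operatorname{MMD}(P,AP)$ differ by at most $2\varepsilon_1$. So with $O(d^{12})$ samples, minimizing the former over $\|A-I\|\ge1$ solves $\mathrm{SYM}(m)$.

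For $m=1$ we have $C=O(d^2)$. A Yes instance has $H^*\ne\{0\}$. A No instance has $H^*=\{0\}$ and, by Proposition 2, $\sigma\ge d^{-7}/2$. Take $t=d^{-7}/4$, $\eta=t/2$ and $\alpha=1/6$. Polynomially many samples give $\varepsilon<t/2$ with probability at least $5/6$. By Theorem 1(e), it then suffices to test whether $H_t(\tilde w)\ne\{0\}$.

The last claim is Proposition 1. ∎

### 5.3 Sharpness of the Bounds

**Proposition 3.**

1. *In the bound on the sum in Theorem 1(a), the constant $\pi/4$ in $\rho$ cannot be replaced by a smaller constant independent of $d$.*
2. *Let $h\ge0$, $r\ge1$, $0<\delta\le1/2$ and $n\ge1/(4\delta^2)$. There are two Gaussians on $\mathbb R^2$ satisfying Assumption 2, both with $C=O(r/\delta)$, such that every estimator of $\theta_2$ from $n$ samples has expected error at least $r/(8\delta\sqrt n)$ under one of them.*

*Proof.* (1) Take $\Sigma=2\delta\operatorname{diag}(d,d-1,\dots,1)$. Let $a_m$ be the Fourier coefficients of $\operatorname{sign}(\cos x)$, and put $E_{jk}=a_{j-k}$. Then $E$ is real and symmetric, and $\|E\|\le1$. By (6), the eigenvectors of $\Sigma+\varepsilon_2E$ satisfy
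$$\hat V=I+\varepsilon_2K+O(\varepsilon_2^2),\qquad K_{jk}=\frac{a_{j-k}}{2\delta(j-k)}\quad(j\neq k).$$
The numbers $a_m/(im)$ are the Fourier coefficients of $\arcsin(\sin x)$, which has mean $0$ and supremum $\pi/2$. The norms of finite Toeplitz matrices converge to the supremum norm of their symbol, so $\|K\|\to\pi/(4\delta)$ as $d\to\infty$. Take $\hat\mu$ to be a leading singular vector of $K^T$, and let $\varepsilon_2\to0$.

(2) Let $P_0=\mathcal N(re_1,\operatorname{diag}(1+2\delta,1))$. Obtain $P_1$ by keeping the mean and rotating the covariance through an angle $\phi$ with $\sin\phi=1/(2\delta\sqrt n)$. Both have $\operatorname{tr}\Sigma\le3$, $m_4\le27$ and $R\le3r$.

Under $P_0$ the second axis is unfixed, so $\theta_2=0$. Under $P_1$, Proposition 2 gives $\theta_2\ge r\sin\phi$. The relative entropy between the two $n$-sample distributions is
$$\frac{2n\delta^2\sin^2\phi}{1+2\delta}\le\frac12.$$
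By Pinsker's inequality their total variation distance is at most $1/2$. The two expected errors of any estimator therefore sum to at least $\frac12r\sin\phi$. ∎

## 6 Further Directions

### 6.1 The Margin

Testing all $2^d$ candidates recovers $G$ once $\varepsilon$ is a small multiple of $\gamma$. Theorem 1 needs a small multiple of $\sigma$, which can be smaller by a factor of order $\sqrt d$. We do not know whether this loss is necessary in polynomial time. Both margins depend on the bandwidth, whose choice we have not studied.

### 6.2 A Few Repeated Eigenvalues

In Proposition 1 every eigenvalue is double. The proposition therefore does not contradict the suggestion in [Hag22] that a small number of coincidences is manageable. The best running time as a function of that number is not determined here.

### 6.3 Practical Algorithms

We have not optimized the running time in Lemma 2 or run experiments. Each draw is quadratic in $n$, and a general submodular minimizer ignores the matroid structure of $\Psi$. Both steps would need to be faster for large image datasets.
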